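\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\EL}{\varepsilon L_{len}}
\newcommand{\ELclass}{\varepsilon\mathcal{L}_{len}}

\title{A Short Proof of the Telltale Theorem for\\ Equal-Length Pattern Languages over Binary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a language $L$ is to be learned from positive examples, a central role is played by its \emph{telltales}: finite subsets of $L$ that lie in no proper sublanguage of $L$ from the class at hand. Mousawi and Zilles proved that a subclass of the erasing pattern languages under the equal-length relation has telltales of linear size over a binary alphabet. Their proof compares the terminal blocks of two patterns in seventeen cases. We give a short, self-contained proof in which one pumping argument replaces this comparison. The same proof covers a larger class of patterns, and it needs only one word per group of related variables, plus the shortest word of the language.
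\end{abstract}

\section{Introduction}

Patterns are a classical means of describing what the strings in a data set have in common. A pattern consists of terminal symbols and variables, and it generates words by substitution. In Angluin's model~\cite{Angluin80patterns} the substituted words are non-empty, whereas Shinohara's \emph{erasing} model~\cite{Shinohara82} admits the empty word. In the \emph{relational} patterns of Geilke and Zilles~\cite{GeilkeZ11}, the words substituted for designated variables must stand in a given relation. We are concerned with the relation \emph{equal length}. For example, if $x_1$ and $x_2$ are so related, the erasing language of $x_1\,aabb\,x_2$ consists of the words that have $aabb$ exactly in the middle.

Learning such languages from positive examples, in the sense of Gold~\cite{Gold67}, requires telltales~\cite{Angluin80telltales}. Over three or more letters, small telltales are provided by the work of Holte et al.~\cite{HolteMZ22} in the non-erasing case and of Mousawi and Zilles~\cite{MZ25} in the erasing case. Over two letters, some erasing languages have no telltale at all~\cite{MZ26}. The main result of~\cite{MZ25}, restated as Theorem~\ref{thm:main} below, gives conditions on a binary pattern under which small telltales do exist.

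The proof in~\cite{MZ25}, which is the only one we know of, compares the target pattern $p$ with a competing pattern $p'$. It has one branch for patterns with the same terminal blocks and one for patterns with different blocks. The second branch introduces a family of exceptional pairs of subpatterns, called telltale conjugates, and rests on an analysis of seventeen cases~\cite[Lemma~10 and its proof in the appendix]{MZ25}. This note makes two contributions.

(a) We prove the theorem without telltale conjugates, without that case analysis, and without a normal form for patterns. Two observations make this possible. First, it is enough to show that $p'$ has no variable where $p$ has none; the blocks of the two patterns never have to be aligned. Second, although the words in the telltale are short, the assumption that $p'$ generates a sublanguage can be applied to arbitrarily long words. If a variable of $p'$ cuts a terminal block of $p$ into two pieces, we substitute a long word that contains neither piece. Such a word exists unless the block has the shape $a^kb$ or $ab^k$, up to renaming the letters, and these are the shapes that the theorem excludes.

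(b) With no further work, the proof gives a stronger statement (Theorem~\ref{thm:general}). Restrictions on the lengths of blocks and on the distribution of variables are needed only where a block of $a$'s and a block of $b$'s are neighbors. Moreover, substituting words of length at most one suffices, in place of length at most two.

Several ingredients are taken from earlier work. The description of a language by gap vectors and splits is from~\cite[Section~2]{MZ26}, which builds on~\cite{HolteMZ22}. The words in Lemma~\ref{lem:sep}, and their use in Proposition~\ref{prop:word}, condense the ``unambiguous substitutions'' in the proof of~\cite[Theorem~8]{MZ25}. Lemma~\ref{lem:greedy} is the folklore principle behind greedy string matching. The plan of confining the variables of $p'$ and then using one word per generator appears in~\cite[Lemmas~16 and~17]{MZ26}, in the setting where both $p$ and $p'$ have at most two variable blocks. The new ingredient is the pumping argument for Proposition~\ref{prop:closed}, which confines the variables of an arbitrary competitor. None of our proofs relies on an external result.

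\section{Notation and Preliminary Results}

We fix $\Sigma=\{a,b\}$ and write $\overline{\sigma}$ for the letter other than $\sigma\in\Sigma$. The empty word is $\varepsilon$, the length of $w$ is $|w|$, and $0\in\mathbb{N}$. An occurrence of one word in another is always an occurrence as a contiguous substring; distinct occurrences may overlap.

\subsection{Relational Patterns and Their Splits}

Let $X$ be an infinite set of variables. A \emph{pattern} $p$ is a non-empty string over $\Sigma\cup X$ in which no variable is repeated. Its maximal non-empty substrings over $\Sigma$ are its \emph{terminal blocks}. Thus, uniquely,
\begin{equation}\label{eq:blocks}
p=\vec{x}_1\,\omega_1\,\vec{x}_2\cdots\vec{x}_n\,\omega_n\,\vec{x}_{n+1}\,,
\end{equation}
where $\omega_1,\ldots,\omega_n\in\Sigma^+$, $\vec{x}_2,\ldots,\vec{x}_n\in X^+$, and $\vec{x}_1,\vec{x}_{n+1}\in X^*$.

A \emph{relational pattern} $(p,R)$ consists of a pattern and a binary relation $R$ on variables. The equivalence relation generated by $R$ partitions the variables of $p$ into \emph{groups}. The language $\EL(p,R)$ consists of the words obtained by replacing each variable of $p$ with a word in $\Sigma^*$, such that variables in the same group receive words of the same length. The class of all these languages is $\ELclass$. The subset $\mathcal{S}_{\varepsilon,\ell}(p,R)$ of $\EL(p,R)$ consists of the words obtained when the variables of one group receive words of a common length in $\{0,\ldots,\ell\}$ and all other variables are erased.

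\begin{definition}[\cite{Angluin80telltales}]
A finite set $T\subseteq L$ is a telltale for $L$ with respect to $\ELclass$ if every $L'\in\ELclass$ with $T\subseteq L'\subseteq L$ equals $L$.
\end{definition}

We also decompose $p$ letter by letter, as $p=\pi_0c_1\pi_1\cdots c_m\pi_m$ with $c_i\in\Sigma$ and $\pi_i\in X^*$. The \emph{terminal word} $c_1\cdots c_m$ is the unique shortest word in $\EL(p,R)$. For $0\le i\le m$, we say that \emph{gap $i$ is closed} in $p$ if $\pi_i=\varepsilon$. The \emph{gap vector} $d_g\in\mathbb{N}^{m+1}$ of a group $g$ lists how many variables of $g$ occur in $\pi_0,\ldots,\pi_m$. Let $M(p,R)$ be the set of linear combinations of the gap vectors with coefficients in $\mathbb{N}$.

A \emph{split} of a word $w$ is a factorization $w=u_0c_1u_1\cdots c_mu_m$, and its \emph{vector} is $(|u_0|,\ldots,|u_m|)$. A substitution amounts to choosing one length for each group and then choosing the letters freely. Hence
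\begin{equation}\label{eq:member}
w\in\EL(p,R)\quad\Longleftrightarrow\quad w\text{ has a split whose vector is in }M(p,R)\,.
\end{equation}
A split \emph{respects} $p$ if $u_i=\varepsilon$ whenever gap $i$ is closed in $p$. Such a split keeps each terminal block of $p$ in one piece. Every split with vector in $M(p,R)$ respects $p$.

\subsection{Two Lemmas on Words}

\begin{lemma}\label{lem:greedy}
Let $v_1,\ldots,v_k\in\Sigma^+$, and let $u_0v_1u_1\cdots v_ku_k=u'_0v_1u'_1\cdots v_ku'_k$ be two factorizations of the same word.
\begin{enumerate}
\item If each $v_j$ occurs only once in $u_{j-1}v_j$, then no $v_j$ stands further left in the second factorization than in the first.
\item If each $v_j$ occurs only once in $v_ju_j$, then no $v_j$ stands further right in the second factorization than in the first.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $j$ is least such that $v_j$ has moved left. Since $v_{j-1}$, if it exists, has not moved left, the moved copy of $v_j$ lies within $u_{j-1}v_j$, where it is a second occurrence. This proves Statement~1, and Statement~2 is its mirror image.
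\end{proof}

\begin{definition}
Let $\alpha,\beta\in\Sigma^+$. A word $z$ is a separator for $(\alpha,\beta)$ if $\alpha$ occurs only once in $\alpha z$ and $\beta$ occurs only once in $z\beta$.
\end{definition}

In particular, a separator for $(\alpha,\beta)$ contains neither $\alpha$ nor $\beta$.

\begin{lemma}\label{lem:sep}
Let $\alpha,\beta\in\Sigma^+$ and $\ell\in\mathbb{N}$. Each of the following conditions implies that $(\alpha,\beta)$ has a separator of length $\ell$.
\begin{enumerate}
\item[(i)] Some letter occurs in both $\alpha$ and $\beta$.
\item[(ii)] $|\alpha|,|\beta|\ge2$ and $\ell$ is even.
\item[(iii)] $|\alpha|,|\beta|\ge3$ and $\ell\ne1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\sigma$ occurs in both words, take $z=\overline{\sigma}^{\,\ell}$. An occurrence of $\alpha$ in $\alpha z$ must cover every $\sigma$ in $\alpha z$, which fixes its position. The same holds for $\beta$ in $z\beta$.

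Otherwise, $\alpha=a^r$ and $\beta=b^s$, up to renaming the letters. Take $z=(ba)^k$ if $\ell=2k$, and $z=(ba)^ka$ if $\ell=2k+1\ge3$. Under (ii) or (iii), the word $z$ contains neither $a^r$ nor $b^s$. As it does not begin with $a$ or end with $b$, it is a separator.
\end{proof}

\section{Telltales for Binary Alphabets}

The result of Mousawi and Zilles concerns the following class of patterns.

\begin{definition}[\cite{MZ25}]
A relational pattern $(p,R)$, with $p$ as in~\eqref{eq:blocks}, belongs to $\mathcal{P}_{2,3}$ if all of $\omega_1,\ldots,\omega_n$ have length at least $3$ and every group has at least two variables in each of $\vec{x}_2,\ldots,\vec{x}_n$.
\end{definition}

\begin{theorem}[{\cite[Theorem~6]{MZ25}}]\label{thm:main}
Let $(p,R)\in\mathcal{P}_{2,3}$ have no terminal block $\sigma^k\overline{\sigma}$ or $\sigma\overline{\sigma}^{\,k}$ with $\sigma\in\Sigma$ and $k\ge2$. Then, for every relational pattern $(p',R')$,
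\[
\mathcal{S}_{\varepsilon,2}(p,R)\subseteq\EL(p',R')\subseteq\EL(p,R)
\quad\text{implies}\quad \EL(p',R')=\EL(p,R)\,.
\]
That is, $\mathcal{S}_{\varepsilon,2}(p,R)$ is a telltale for $\EL(p,R)$ with respect to $\ELclass$.
\end{theorem}

We use only two immediate consequences of the hypotheses on $(p,R)$.
\begin{enumerate}
\item[(A)] No terminal block has the form $\sigma^k\overline{\sigma}$ or $\sigma\overline{\sigma}^{\,k}$ with $\sigma\in\Sigma$ and $k\ge1$.
\item[(B)] If two consecutive terminal blocks have no letter in common, then both have length at least $3$, and no group has exactly one variable between them.
\end{enumerate}

\begin{theorem}\label{thm:general}
Let $(p,R)$ have $\kappa\ge1$ groups and satisfy (A) and (B). Then $\EL(p,R)$ has a telltale $T\subseteq\mathcal{S}_{\varepsilon,1}(p,R)$ with respect to $\ELclass$ such that $|T|\le\kappa+1$.
\end{theorem}

Since $\mathcal{S}_{\varepsilon,1}(p,R)\subseteq\mathcal{S}_{\varepsilon,2}(p,R)$, this implies Theorem~\ref{thm:main}, together with the linear bound on the size of the telltale that accompanies it in~\cite{MZ25}. (If $p$ has no variables, Theorem~\ref{thm:main} is trivial, because $\EL(p,R)$ is a singleton and $\EL(p',R')$ is non-empty.)

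Theorem~\ref{thm:general} follows from two propositions, one for each condition. Their proofs occupy the next two subsections.

\begin{proposition}\label{prop:closed}
Let $(p,R)$ satisfy (A). Suppose $p'$ has the same terminal word as $p$, and $\EL(p',R')\subseteq\EL(p,R)$. Then every gap that is closed in $p$ is closed in $p'$.
\end{proposition}

\begin{proposition}\label{prop:word}
Let $(p,R)$ satisfy (B). For each group $g$, there is a word $w_g\in\mathcal{S}_{\varepsilon,1}(p,R)$ such that every split of $w_g$ that respects $p$ has vector $d_g$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $T$ consist of the terminal word of $p$ and the $\kappa$ words $w_g$. Suppose $T\subseteq\EL(p',R')\subseteq\EL(p,R)$. The two languages then have the same shortest word, so $p$ and $p'$ have the same terminal word.

By~\eqref{eq:member}, each $w_g$ has a split with vector in $M(p',R')$. This split respects $p'$, so it respects $p$ by Proposition~\ref{prop:closed}, and its vector is $d_g$ by Proposition~\ref{prop:word}. Thus $M(p',R')$ contains every $d_g$, and hence all of $M(p,R)$. Now~\eqref{eq:member} gives $\EL(p,R)\subseteq\EL(p',R')$.
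\end{proof}

\subsection{Closed Gaps Remain Closed}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
Let $c_1\cdots c_m$ be the common terminal word, and suppose gap $i$ is closed in $p$ but not in $p'$. As $p$ is non-empty, $m\ge1$. If $i=0$, then every word in $\EL(p,R)$ begins with $c_1$, while some word in $\EL(p',R')$ begins with $\overline{c_1}$, a contradiction. Symmetrically, $i\ne m$. So gap $i$ cuts a terminal block $\alpha\beta$ of $p$ into two non-empty pieces $\alpha$ and $\beta$.

Take a group of $(p',R')$ that has a variable in gap $i$, and multiply its gap vector by $2m$. This gives $(e_0,\ldots,e_m)\in M(p',R')$ with $e_i$ even and $e_i\ge m$. By~(A), the pieces $\alpha$ and $\beta$ have a letter in common or both have length at least $2$. So Lemma~\ref{lem:sep} provides a word $z$ of length $e_i$ that contains neither of them. Put
\[
U=(\overline{c_1})^{e_0}\,c_1\cdots(\overline{c_i})^{e_{i-1}}\,c_i\,,\qquad
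V=c_{i+1}\,(\overline{c_{i+1}})^{e_{i+1}}\cdots c_m\,(\overline{c_m})^{e_m}\,.
\]
By~\eqref{eq:member}, the word $UzV$ is in $\EL(p',R')$. It is therefore in $\EL(p,R)$ and has a split that respects $p$. Since gap $i$ is closed in $p$, this split reads
\[
UzV=\underbrace{u_0c_1\cdots u_{i-1}c_i}_{U'}\ \underbrace{c_{i+1}u_{i+1}\cdots c_mu_m}_{V'}\,,
\]
where $U'$ ends with $\alpha$ and $V'$ begins with $\beta$.

Statement~1 of Lemma~\ref{lem:greedy}, applied to the letters $c_1,\ldots,c_i$, gives $|U'|\ge|U|$. Statement~2, applied to $c_{i+1},\ldots,c_m$, gives $|V'|\ge|V|$. Hence $U'=Uz_1$ and $V'=z_2V$ with $z_1z_2=z$. As $z$ contains neither $\alpha$ nor $\beta$, we have $|z_1|<|\alpha|$ and $|z_2|<|\beta|$. Thus $e_i=|z|<|\alpha\beta|\le m$, a contradiction.
\end{proof}

\subsection{One Word per Group}

\begin{proof}[Proof of Proposition~\ref{prop:word}]
Write $p$ as in~\eqref{eq:blocks}, and let $\ell_j$ be the number of variables of $g$ in $\vec{x}_j$. If $n=0$, any word of length $\ell_1$ will do. Otherwise, set $\omega_0=\omega_1$ and $\omega_{n+1}=\omega_n$. By~(B) and Lemma~\ref{lem:sep}, the pair $(\omega_{j-1},\omega_j)$ has a separator $s_j$ of length $\ell_j$, for $1\le j\le n+1$. Let
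\[
w_g=s_1\,\omega_1\,s_2\cdots s_n\,\omega_n\,s_{n+1}\,.
\]
This word arises from $p$ by giving one letter to each variable of $g$ and erasing all other variables. So $w_g\in\mathcal{S}_{\varepsilon,1}(p,R)$, and the displayed factorization is a split with vector $d_g$.

Any split of $w_g$ that respects $p$ has the form $s'_1\omega_1s'_2\cdots s'_n\omega_ns'_{n+1}$. For $1\le j\le n$, the block $\omega_j$ occurs only once in $s_j\omega_j$ and only once in $\omega_js_{j+1}$. By Lemma~\ref{lem:greedy}, no block can have moved left or right, so the two splits coincide.
\end{proof}

This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:general}.

\section{Conclusions}

The proof given here assigns a separate task to each hypothesis of the theorem of Mousawi and Zilles. Condition~(A) keeps the variables of a competing pattern out of the terminal blocks of the target. Condition~(B) allows one word per group to fix the positions of these blocks.

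Condition~(B) cannot simply be dropped from Theorem~\ref{thm:general}. The pattern $x_1\,aa\,x_2y_1y_2\,b\,x_3$, with groups $\{x_1,x_2\}$, $\{y_1,y_2\}$, and $\{x_3\}$, satisfies~(A), yet its language has no telltale~\cite[Theorem~11]{MZ26}.

Each block shape excluded by~(A) is a real obstacle to Proposition~\ref{prop:closed}. With all variables unrelated, $x_1\,a^kb\,x_2$ and $x_1\,a^k\,x_3\,b\,x_2$ generate the same language, since the first $b$ after an occurrence of $a^k$ is directly preceded by $a^k$. The other shapes are symmetric. This example does not rule out telltales, and our argument does not decide whether Condition~(B) alone guarantees their existence.

\begin{thebibliography}{9}

\bibitem{Angluin80patterns}
D.~Angluin. Finding patterns common to a set of strings. \emph{Journal of Computer and System Sciences} 21, 46--62, 1980.

\bibitem{Shinohara82}
T.~Shinohara. Polynomial time inference of extended regular pattern languages. In \emph{RIMS Symposia on Software Science and Engineering (1982)}, LNCS 147, 115--127.

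\bibitem{GeilkeZ11}
M.~Geilke and S.~Zilles. Learning relational patterns. In \emph{Algorithmic Learning Theory (ALT 2011)}, Springer, 2011.

\bibitem{Gold67}
E.~M.~Gold. Language identification in the limit. \emph{Information and Control} 10, 447--474, 1967.

\bibitem{Angluin80telltales}
D.~Angluin. Inductive inference of formal languages from positive data. \emph{Information and Control} 45, 117--135, 1980.

\bibitem{HolteMZ22}
R.~C.~Holte, S.~M.~Mousawi, and S.~Zilles. Distinguishing relational pattern languages with a small number of short strings. In \emph{Algorithmic Learning Theory (ALT 2022)}, PMLR 167, 498--514, 2022.

\bibitem{MZ25}
S.~M.~Mousawi and S.~Zilles. Positive characteristic sets for relational pattern languages. arXiv:2511.12039, 2025.

\bibitem{MZ26}
S.~M.~Mousawi and S.~Zilles. Learning erasing equal-length relational pattern languages in the limit from positive data over binary alphabets. arXiv:2610.39156, 2026.

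\end{thebibliography}

\end{document}
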